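# On the worst-case loss of double barrier strategies for regular diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by leaving the class of double barrier strategies in the bail-out dividend problem. The controls are added to a regular diffusion and do not enter its coefficients. The volatility is at most $\bar\sigma$, and the drift is arbitrary apart from an integrability condition. Let $q$ be the discount rate, $\varphi>1$ the unit cost of capital, $x\ge0$ the initial surplus, and $a_\circ=\frac{\bar\sigma}{\sqrt{2q}}\operatorname{arccosh}\sqrt\varphi$. The worst-case loss of the double barrier strategy at any level $a\ge x+a_\circ$ is exactly $a$. If the level is tuned to the diffusion, the worst-case loss is still $\bar\sigma\log\varphi/\sqrt{8q}+O(1)$ as $\varphi\to\infty$ with $x$ fixed. In the same limit, a strategy that uses no knowledge of the drift loses at most $(\kappa+o(1))\bar\sigma\sqrt{2\log\varphi/q}$, where $\kappa\in[1/\sqrt2,\sqrt\pi/2]$ is the value of a variational problem. We prove that no such strategy achieves a smaller constant.

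## 1 Introduction

Double barrier strategies are the standard answer to the bail-out dividend problem. They are optimal for spectrally negative Lévy processes [APP07] and for a wide class of Lévy processes with two-sided jumps [Nob21]. Zhu [Zhu22] studied their expected net present values (NPVs) for a regular diffusion by means of a bivariate $q$-scale function, and gave conditions for selecting the best upper barrier. That selection compares double barrier strategies only with one another. The question addressed here is how far the resulting NPV can be improved.

We keep the definitions of [Zhu22, Sections 2.2 and 2.3]. The controlled surplus is $X-D+R$, and the coefficients are evaluated at the uncontrolled diffusion $X$. The same formulation, with ruin in place of injections, is studied in [DEO24], where a moving barrier is optimal. It differs from the feedback model of [SLG84], in which the coefficients are evaluated at the controlled surplus. We make no claim about the feedback model. Formula (3.6) of [Zhu22] belongs to that model and is not used here; see Remark 2.

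The *loss* of a strategy is the optimal expected NPV minus its own. We take the worst case over diffusions with volatility at most $\bar\sigma$ that satisfy Assumptions 1 and 2 below. Theorem 1 finds this worst case exactly for every barrier $a\ge x+a_\circ$. Theorem 2 shows that the best barrier can still lose $a_\circ$, up to an additive constant, which is of order $\log\varphi$. Theorem 3 concerns all strategies that observe the path but do not know the drift. Their minimax loss is of the smaller order $\sqrt{\log\varphi}$ as $\varphi\to\infty$, and we identify the leading constant by a variational formula. For large $\varphi$, the restriction to a constant barrier is therefore more costly than complete ignorance of the drift.

The closest earlier work is [Zhu22] and [DEO24], and neither bounds the loss. The suboptimality estimates of [EK18], for a different dividend problem, use occupation bounds that require a bounded drift. We know of no earlier bound on the loss that is uniform in the drift.

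Several ideas come from elsewhere. Splitting a singular control into switching problems is the method of [GT08]. The Cauchy–Schwarz argument of Lemma 2 is familiar for expected commute times [JH12]. The cancellation of the drift over a round trip underlies Carne–Varopoulos bounds [Pey08]. The last lower bound combines a change of measure in the style of [LR85] with a construction suggested by the logarithmic probability of points of increase [Per96].

Section 2 sets up the problem. Section 3 states the main results and proves the upper bounds. Section 4 constructs the diffusions that give the remaining lower bounds.

## 2 Preliminaries

### 2.1 Regular diffusions and their bivariate *q*-scale functions

Fix $x\ge0$, $q>0$ and $\bar\sigma>0$. Let
$$X_t=x+\int_0^t\mu(X_s)\,ds+\int_0^t\sigma(X_s)\,dB_s,$$
and let $\mathbf e$ be an independent exponential time with rate $q$.

**Assumption 1.** The functions $\mu,\sigma$ are continuous, $0<\sigma\le\bar\sigma$, and the equation has a unique non-explosive solution.

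**Assumption 2.** $\mathbb E\sup_{t\le\mathbf e}|X_t|<\infty$.

Denote this class of diffusions by $\mathcal D$. Let $\mathcal D_0$ be the subclass with $\sigma\equiv\bar\sigma$ and $\mu$ smooth and bounded. All upper bounds are proved on $\mathcal D$, and all lower bounds on $\mathcal D_0$. Put
$$\theta=\frac{\sqrt{2q}}{\bar\sigma},\qquad a_\circ=\frac1\theta\operatorname{arccosh}\sqrt\varphi,\qquad L=\log\varphi,\qquad \Lambda=\bar\sigma\sqrt{\frac{2L}{q}}.$$
By rescaling space and time, **we take $\bar\sigma=1$ and $q=1/2$, so that $\theta=1$, everywhere except in the statements of Theorems 1–3.** In particular $\sinh^2a_\circ=\varphi-1$.

Let $\mathcal G$ be the generator and $s$ the scale function of $X$. Let $\phi_q^+$ and $\phi_q^-$ be the increasing and decreasing fundamental solutions of $\mathcal Gf=qf$. As in [Zhu22], the derivative of the bivariate $q$-scale function in its first variable is
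$$W^1_{(q)}(y,z)=\frac{(\phi_q^+)'(y)\phi_q^-(z)-(\phi_q^-)'(y)\phi_q^+(z)}{c_q},$$
where $c_q>0$ is the Wronskian constant. As a function of $z$, it solves $\mathcal Gf=qf$ and has derivative zero at $z=y$.

Write $\tau_y$ for the hitting time of $y$, and $h(y)=\mathbb P(\tau_y<\mathbf e)$. For $y<b$ define
$$u=\mathbb E_ye^{-q\tau_b}=\frac{\phi_q^+(y)}{\phi_q^+(b)},\qquad d=\mathbb E_be^{-q\tau_y}=\frac{\phi_q^-(b)}{\phi_q^-(y)},$$
$$Z=\frac{W^1_{(q)}(b,y)}{W^1_{(q)}(b,b)},\qquad \hat Z=\frac{W^1_{(q)}(y,b)}{W^1_{(q)}(y,y)}.$$
We display the arguments $(y,b)$ when needed.

### 2.2 The expected NPVs and the cost of a strategy

A strategy $\pi=(D,R)$ is a pair of adapted, non-decreasing, right-continuous processes with $D_{0-}=R_{0-}=0$ and $U=X-D+R\ge0$. Its expected NPV is
$$V^\pi=\mathbb E\int_{[0,\infty)}e^{-qt}(dD_t-\varphi\,dR_t)=\mathbb E[D_{\mathbf e}-\varphi R_{\mathbf e}].$$
We set $V^\pi=-\infty$ if $\mathbb ER_{\mathbf e}=\infty$, and write $V^*=\sup_\pi V^\pi$.

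Let $\overline X_t=\sup_{s\le t}X_s$ and $I_t=\sup_{s\le t}X_s^-$. Every strategy has $R\ge I$, and
$$V^\pi=\mathbb EX_{\mathbf e}-(\varphi-1)\mathbb EI_{\mathbf e}-C^\pi,\qquad C^\pi:=\mathbb EU_{\mathbf e}+(\varphi-1)\mathbb E[R_{\mathbf e}-I_{\mathbf e}]\ge0.\tag{2.1}$$
We call $C^\pi$ the *cost* of $\pi$. With $C^*=\inf_\pi C^\pi$, the loss is $V^*-V^\pi=C^\pi-C^*$.

A strategy is *drift-free* if it is a single non-anticipative measurable functional of the path of $X$ and an independent random seed, used for all diffusions in the class. It may depend on $x,q,\bar\sigma$ and $\varphi$.

### 2.3 The double barrier strategy, level by level

Put $Y=D-R$, so that $Y\le X$. The double barrier strategy $\pi_a$ keeps $U$ in $[0,a]$. It increases $D$ only when $U=a$, and $R$ only when $U=0$. Its quantities carry the superscript $a$. Since $-I\le Y^a\le(\overline X-a)^+$, we have
$$\min(a,\overline X)-(\overline X-X)\le U^a\le X+I.\tag{2.2}$$

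For any strategy, call the level $y$ *released* at time $t$ if $Y_t>y$, and *retained* otherwise. A change from released to retained is a *recall*. By the coarea formula, almost every level changes state only finitely often in bounded time, and we use the right-continuous version of its state. The number of recalls, integrated over $y$, equals the negative variation of $Y$.

Under $\pi_a$, a retained level $y$ is released as soon as $X\ge y+a$, and a released level is recalled as soon as $X=y$.

Let $S_y=0$ for $y\ge0$ and $S_y=\tau_y$ for $y<0$. Let $n^\pi(y)$ be the expected number of recalls in $(S_y,\mathbf e]$, and put
$$r^\pi(y)=\mathbb P(S_y<\mathbf e,\ Y_{\mathbf e}\le y<X_{\mathbf e}),\qquad c^\pi(y)=r^\pi(y)+(\varphi-1)n^\pi(y).$$

**Lemma 1.** *We have $C^\pi\ge\int_{\mathbb R}c^\pi(y)\,dy$, with equality for $\pi=\pi_a$.*

*Proof.* First, $\mathbb EU_{\mathbf e}=\int\mathbb P(Y_{\mathbf e}\le y<X_{\mathbf e})\,dy\ge\int r^\pi$. Second, $R$ dominates the negative variation of $Y$, and each level $y\in(-I_{\mathbf e},0)$ is recalled at least once in $[0,\tau_y]$. Hence $\mathbb E[R_{\mathbf e}-I_{\mathbf e}]\ge\int n^\pi$.

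Under $\pi_a$, the process $R$ equals the negative variation, and a level $y<0$ stays released until $\tau_y$. Both inequalities are then equalities. ∎

## 3 Main results: the worst-case loss

### 3.1 Inequalities that do not involve the drift

**Lemma 2.** *For $y<b$ and $\ell=b-y$,*
$$Z\hat Z\ge\cosh^2\ell,\qquad (Z-1)(\hat Z-1)\ge(\cosh\ell-1)^2.$$

*Proof.* With $\varrho=1/(\sigma^2s')$, the equation $\mathcal Gf=qf$ reads $(f'/s')'=\varrho f$. Picard iteration gives
$$\hat Z=1+\sum_{k\ge1}\int_{y<z_1<\dots<z_{2k}<b}\varrho(z_1)s'(z_2)\cdots\varrho(z_{2k-1})s'(z_{2k})\,dz.$$
The same series with $\varrho$ and $s'$ exchanged gives $Z$. The product of the two integrands is $\prod_i\sigma(z_i)^{-2}\ge1$, and the $k$-th simplex has volume $\ell^{2k}/(2k)!$. Apply the Cauchy–Schwarz inequality on the disjoint union of the simplices, once with the constant term and once without it. ∎

**Lemma 3.** *Let $y<b$ and $\ell=b-y$.*

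*(a) If $S\le T$ are stopping times with $X\ge y$ on $[S,T]$, then*
$$\mathbb P(S<\mathbf e<T,\ X_{\mathbf e}<b)\le(Z-1)\,\mathbb Ee^{-qT}.$$
*Equality holds if $X_S\ge b$ and $T$ is the first visit to $y$ after $S$.*

*(b) The expected number of round trips $y\to b\to y$ completed before $\mathbf e$ is*
$$N(y,b)=h(y)\frac{ud}{1-ud}\le\frac{\mathbb P(\tau_y<\mathbf e,\ y<X_{\mathbf e}<b)}{\sinh^2\ell}.$$
*The same bound, with $\tau_b$ in place of $\tau_y$, holds for round trips $b\to y\to b$.*

*(c) If $\cosh\ell\ge2$, then $ud\le1-u$.*

*Proof.* Let $F(z)=W^1_{(q)}(b,z)/W^1_{(q)}(b,b)-1$ for $z\le b$, and $F(z)=0$ for $z\ge b$. This function is $C^1$ and piecewise $C^2$, with $(\mathcal G-q)F=q1_{(-\infty,b)}$. By the series in Lemma 2, $0\le F\le F(y)=Z-1$ on $[y,\infty)$. Itô's formula shows that the probability in (a) equals
$$\mathbb E[e^{-qT}F(X_T)]-\mathbb E[e^{-qS}F(X_S)].$$
This proves (a). The mirror statement holds with $\hat Z$.

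Applied to one passage from $b$ to $y$, (a) gives $(Z-1)d\le1-d$. Thus $Z\le1/d$, and likewise $\hat Z\le1/u$. If $\cosh\ell\ge2$, Lemma 2 now yields $(1-u)(1-d)\ge ud$, which proves (c).

The formula for $N$ follows from the strong Markov property. The expected number of completed upward passages after $\tau_y$ is $N/d\ge ZN$. Summing (a) and its mirror statement over all passages gives
$$\mathbb P(\tau_y<\mathbf e,\ y<X_{\mathbf e}<b)=(\hat Z-1)\frac Nd+(Z-1)N\ge(Z\hat Z-1)N\ge N\sinh^2\ell.$$
The reversed trips are treated symmetrically. ∎

**Lemma 4.** *Given $D$, let $R_t=\sup_{s\le t}(D_s-X_s)^+$ be the minimal injections, and put $\Delta=\sup_{s\le\mathbf e}(D_s-X_s^+)^+$. Then*
$$\mathbb E[I_{\mathbf e}-X_{\mathbf e}^-]\le2,\qquad C^\pi\le\mathbb E[\overline X_{\mathbf e}-D_{\mathbf e}]+2+\varphi\,\mathbb E\Delta,$$
*the second inequality holding whenever $\mathbb E\Delta<\infty$.*

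*Proof.* If $-I_{\mathbf e}<y<y+1<-X_{\mathbf e}^-$, then the path has completed a trip $y+1\to y\to y+1$. Integrating Lemma 3(b) over $y$ gives
$$\mathbb E(I_{\mathbf e}-X_{\mathbf e}^--1)^+\le1/\sinh^21<1,$$
which proves the first inequality.

Next, $R_{\mathbf e}\le I_{\mathbf e}+\Delta$, so that $U_{\mathbf e}\le\overline X_{\mathbf e}-D_{\mathbf e}+(I_{\mathbf e}-X_{\mathbf e}^-)+\Delta$. Insert both bounds in (2.1). ∎

### 3.2 The loss at a given barrier level

**Theorem 1.** *For every $X\in\mathcal D$, $\varphi>1$ and $a>x$,*
$$V^*-V^a\le a\max\Big\{1,\frac{\varphi-1}{\sinh^2(\theta(a-x))}\Big\}.$$
*If $a\ge x+a_\circ$, then*
$$\sup_{\mathcal D}(V^*-V^a)=\sup_{\mathcal D_0}(V^*-V^a)=a.$$

*Proof.* Put $p(y)=\mathbb P(S_y<\mathbf e,\ y<X_{\mathbf e}<y+a)$, so that $\int p\le a$.

If $y<0$ or $y\ge x$, then $n^a(y)=N(y,y+a)$. If $0\le y<x$, each recall is preceded by a new trip $x\to y+a\to x$, so $n^a(y)\le N(x,y+a)$. In both cases Lemma 3(b) gives
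$$n^a(y)\le\frac{p(y)}{\sinh^2(a-x)}.\tag{3.1}$$
In particular,
$$C^a\le\mathbb EU^a_{\mathbf e}+\frac{(\varphi-1)a}{\sinh^2(a-x)}<\infty.\tag{3.2}$$

Let $\pi$ be any strategy, and write $Z=Z(y,y+a)$. Sum Lemma 3(a) over the periods after $S_y$ in which $y$ is released. This gives
$$p\le r^\pi+(Z-1)n^\pi,\qquad p=r^a+(Z-1)n^a.$$
If $Z\ge\varphi$, then $c^a-c^\pi\le c^a\le p$. If $Z<\varphi$, then $c^\pi\ge p\ge r^a$, and hence $c^a-c^\pi\le(\varphi-1)n^a$. Integrating over $y$ and using (3.1) and Lemma 1 proves the upper bound.

For the lower bound, take $X_t=x+mt+B_t$ and let $m\to\infty$. The variables $\overline X_{\mathbf e}$ and $\overline X_{\mathbf e}-X_{\mathbf e}$ are exponential with rates $\rho_+$ and $\rho_-$, where $\rho_\pm=\sqrt{m^2+1}\mp m$. By (2.2), $\mathbb EU^a_{\mathbf e}\to a$.

Compare with the strategy that pays $x$ at once and then keeps the surplus in $[0,\eta]$. Its expected discounted injections are $f(0)$, where $\mathcal Gf=qf$, $f'(0)=-1$ and $f'(\eta)=0$. Explicitly,
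$$f(0)=\frac{\rho_+e^{\rho_+\eta}+\rho_-e^{-\rho_-\eta}}{e^{\rho_+\eta}-e^{-\rho_-\eta}}\longrightarrow0.\tag{3.3}$$
Since $\eta>0$ is arbitrary, $C^*\to0$. Thus $\liminf(C^a-C^*)\ge a$. ∎

### 3.3 The loss at the best barrier level

The level $x+a_\circ$ does not depend on the drift. The next theorem shows that selecting the level with full knowledge of the drift gains little in the worst case.

**Theorem 2.** *Let $\Gamma=\sup_X\inf_{a>0}(V^*-V^a)$, where $X$ ranges over $\mathcal D$ or over $\mathcal D_0$. For every $\varphi>1$,*
$$a_\circ-6/\theta\le\Gamma\le a_\circ+x.$$
*If $x=0$, then also $\Gamma\ge c\,a_\circ$ for an absolute constant $c>0$.*

*Proof.* The upper bound is Theorem 1, and the first lower bound is Proposition 1 below. That bound gives $\Gamma\ge a_\circ/2$ when $a_\circ\ge12$. Proposition 2 covers $x=0$ and $a_\circ\le12$. ∎

**Remark 1.** The diffusion in Proposition 1 has constant volatility and $\mu'\le0$. Of the hypotheses of [Zhu22, Proposition 2], it violates only the condition $\mu\le0$ on $[0,\infty)$.

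That condition keeps the loss bounded in $\varphi$. Indeed, Itô's formula then gives $\mathbb E(X_{\mathbf e}^+)^2\le x^2+2$. By (2.2) and Lemma 4, $\mathbb EU^a_{\mathbf e}\le x+4$. Letting $a\to\infty$ in (3.2) yields $\inf_a(V^*-V^a)\le x+4$.

### 3.4 The minimax loss of drift-free strategies

A diffusion is unlikely to climb quickly and then fall back, whatever its drift. This suggests releasing a level once the path has left it fast enough. The next lemma gives the required estimate.

**Lemma 5.** *For each $\gamma\in(0,1)$ there is $\ell=\ell(\gamma)$ with $\cosh\ell\ge2$ such that, for all $X\in\mathcal D$ and all $y$,*
$$d(y,y+\ell)\;\mathbb E_y\exp\Big(-q\tau_{y+\ell}+\frac{\gamma\ell^2}{2\tau_{y+\ell}}\Big)\le1.$$

*Proof.* Let $A\ge1$ and $\lambda=A^2/2$. Put $f_+=(\log\phi^+_\lambda)'$ and $f_-=-(\log\phi_q^-)'$. These positive functions satisfy
$$f_+'=\frac{A^2-2\mu f_+}{\sigma^2}-f_+^2,\qquad f_-'=f_-^2-\frac{1+2\mu f_-}{\sigma^2}.$$
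Set $f=f_++f_-$ and $\omega=f_+/f\in(0,1)$. The drift cancels in the equation for $\omega$:
$$\omega'=\frac{A^2(1-\omega)+\omega}{\sigma^2f}-f\,\omega(1-\omega).$$
Let
$$g(\omega)=\frac{(A+1)^2}{2(A^2(1-\omega)+\omega)}.$$
By Cauchy–Schwarz, $g(\omega)\omega(1-\omega)\le\frac12$. Therefore
$$f+g(\omega)\omega'\ge\frac f2+\frac{(A+1)^2}{2f}\ge A+1.$$
Moreover $\int_0^1g=\frac{A+1}{A-1}\log A\le2+\log A$, with the value $2$ at $A=1$. Integrate over $[y,y+\ell]$ and write $\tau=\tau_{y+\ell}$. We obtain
$$d\;\mathbb E_ye^{-A^2\tau/2}=\exp\Big(-\int_y^{y+\ell}f\Big)\le e^2A\,e^{-(A+1)\ell}.\tag{3.4}$$

Let $\mathcal E=\ell^2/(2\tau)$. For $r\ge\ell/2$, Markov's inequality and (3.4) with $A=2r/\ell$ give
$$d\;\mathbb P_y(\mathcal E\ge r)\le e^{2-\ell}\,\frac{2r}{\ell}\,e^{-r}.$$
On $\{\mathcal E<\ell/2\}$ use (3.4) with $A=1$. With $r_k=\ell/2+k$, the quantity in the lemma is at most
$$e^{2-3\ell/2}+e^{3-\ell}\sum_{k\ge0}\frac{2r_k}{\ell}e^{-(1-\gamma)r_k}.$$
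This tends to zero as $\ell\to\infty$. ∎

To define the constant, let $v$ be a positive step function on $[0,\infty)$ with finitely many steps. It represents the speed of a deterministic path as a function of its position. Define $t_v$, $b_v$ and $\kappa$ by
$$t_v(z)=\int_0^z\frac1v,\qquad\int_z^{b_v(z)}v=1,$$
$$J(v)=\int_0^\infty\big(e^{-t_v(z)}-e^{-t_v(b_v(z))}\big)\,dz,\qquad\kappa=\sup_vJ(v).\tag{3.5}$$

We have $1/\sqrt2\le\kappa\le\sqrt\pi/2$. For the upper bound, $\{z:t_v(z)<t<t_v(b_v(z))\}$ is an interval on which $\int v\le1$ and $\int1/v\le t$. Its length is at most $\sqrt t$, so $J(v)\le\int_0^\infty e^{-t}\sqrt t\,dt$. For the lower bound, approximate $\sqrt2-z$ from below on compact subsets of $[0,\sqrt2)$, and let the final step tend to zero. The limit is $\int_0^{\sqrt2}(1-z/\sqrt2)\,dz$.

**Theorem 3.** *Fix $x$, $q$ and $\bar\sigma$. As $\varphi\to\infty$,*
$$\inf_{\pi\text{ drift-free}}\ \sup_X\ (V^*-V^\pi)=(\kappa+o(1))\,\bar\sigma\sqrt{\frac{2\log\varphi}{q}},$$
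*where $X$ ranges over $\mathcal D$ or over $\mathcal D_0$.*

*Proof.* The lower bound is Proposition 3 below. For the upper bound, fix $\gamma\in(0,1)$ and take $\ell$ from Lemma 5.

*The strategy.* Put $x_i=x+i\ell$ and $T_i=\tau_{x_i}$. Let
$$\mathcal E_i=\frac{\ell^2}{2(T_i-T_{i-1})},$$
with $\mathcal E_i=0$ if $T_i=\infty$. For $j\ge1$ define
$$k(j)=\inf\{k\ge j+2:\ \mathcal E_{j+2}+\dots+\mathcal E_k>L/\gamma\}.$$
This is non-decreasing in $j$. For each $j$ with $k(j)<\infty$, pay a dividend $\ell$ at time $T_{k(j)}$. Use minimal injections. We show that, on all of $\mathcal D$,
$$C^\pi\le\kappa\Lambda/\sqrt\gamma+x+6\ell+2.\tag{3.6}$$
Letting $\varphi\to\infty$ and then $\gamma\to1$ will complete the proof.

*The injections.* Let $G_j$ be the event that $X$ returns to $x_j$ between $T_{k(j)}$ and $\mathbf e$. Then $\Delta\le\ell\sum_j1_{G_j}$. Write $u_i,d_i$ for $u,d$ on $[x_{i-1},x_i]$. By Lemma 5, conditionally on $\mathcal F_{T_{j+1}}$, the products
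$$\prod_{i=j+2}^kd_i\,e^{-q(T_i-T_{i-1})+\gamma\mathcal E_i}$$
form a non-negative supermartingale in $k$. Stopping it at $k(j)$ gives
$$\mathbb P(G_j)=\mathbb E\Big[e^{-qT_{k(j)}}\prod_{i=j+1}^{k(j)}d_i;\ k(j)<\infty\Big]\le\frac{h(x_j)u_{j+1}d_{j+1}}{\varphi}\le\frac{h(x_j)-h(x_{j+1})}{\varphi}.$$
The last step is Lemma 3(c). Summing over $j$ yields $\varphi\,\mathbb E\Delta\le\ell$.

*The reserve.* Put $w_i=e^{-qT_i}$ and $w_\infty=0$. Given the path, the mean of $\overline X_{\mathbf e}-D_{\mathbf e}$ is at most $x+\ell\sum_{j\ge1}(w_{j-1}-w_{k(j)})$. Split each term as
$$(w_{j-1}-w_{j+2})+(w_{k(j)-1}-w_{k(j)})+(w_{j+2}-w_{k(j)-1}).$$
The first parts sum to at most $3$.

The second parts sum to at most $2$. Those with $k(j+1)>k(j)$ have distinct indices $k(j)$, so they contribute at most $1$. If $k(j+1)=k(j)=k<\infty$, then
$$\mathcal E_{j+2}+\dots+\mathcal E_{k-1}\le L/\gamma<\mathcal E_{j+3}+\dots+\mathcal E_k.$$
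Thus the $k$-th passage is both later and shorter than the $(j+2)$-th, and $w_{k-1}-w_k\le w_{j+1}-w_{j+2}$. These terms also contribute at most $1$.

For the third parts, put $\Lambda'=\Lambda/\sqrt\gamma$ and fix $M$ with $T_M<\infty$. On the $i$-th cell $[(i-1)\ell/\Lambda',i\ell/\Lambda')$, for $i\le M$, set
$$v=\frac{\ell}{q\Lambda'(T_i-T_{i-1})}.$$
Set $v=\varepsilon$ beyond these cells. Then $t_v(i\ell/\Lambda')=qT_i$, and the integral of $v$ over the $i$-th cell is $\gamma\mathcal E_i/L$.

Let $z$ be interior to cell $j+2\le M$. Then $e^{-t_v(z)}\ge w_{j+2}$. If $k(j)\le M$, then $e^{-t_v(b_v(z))}\le w_{k(j)-1}$. If $k(j)>M$, then $e^{-t_v(b_v(z))}\to0$ as $\varepsilon\to0$. By Fatou's lemma and (3.5),
$$\ell\sum_{j+2\le M}(w_{j+2}-w_{k(j)-1})^+\le\kappa\Lambda'.$$
Here $M$ is arbitrary subject to $T_M<\infty$, and terms with $T_{j+2}=\infty$ vanish. Hence $\mathbb E[\overline X_{\mathbf e}-D_{\mathbf e}]\le x+5\ell+\kappa\Lambda'$. Lemma 4 gives (3.6). ∎

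## 4 Case study

All diffusions in this section have $\sigma\equiv1$.

### 4.1 A strong drift that is switched off

**Proposition 1.** *For every $x\ge0$ and $\varphi>1$ there is $X\in\mathcal D_0$, with non-increasing drift, such that $V^*-V^a\ge a_\circ-6$ for all $a>0$.*

*Proof.* Let $K=x+a_\circ+1$. Take $\mu$ smooth and non-increasing, equal to $m$ on $(-\infty,K-m^{-2}]$ and to $0$ on $[K,\infty)$. We let $m\to\infty$. All error terms below are uniform in $a$.

The function $f=(\log\phi_q^+)'$ equals $\sqrt{m^2+1}-m$ up to $K-m^{-2}$, and satisfies $f'\le1$. Therefore $f(K)\to0$ and $h(K)\to1$. For $z\ge K$ we may take
$$\phi_q^+(z)=\cosh(z-K)+f(K)\sinh(z-K),\qquad\phi_q^-(z)=e^{-(z-K)}.$$
In particular $h(z)\le1/\cosh(z-K)$, so that $\int_K^\infty h\le\pi/2$.

Since $-(\phi_q^-)'/s'$ is decreasing, we have $-(\phi_q^-)'(z)\ge\exp(2\int_z^K\mu)$ for $z<K$. Hence $d(y,K)\to0$ for each $y<K$.

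For $(K-a)^+<y<K$, we have $r^a(y)\ge h(K)-h(y+a)-d(y,K)$. It follows that
$$\int r^a\ge\min(a,K)-\pi/2-o(1).$$
The formula in Lemma 3(b) gives
$$\int_K^\infty n^a(y)\,dy=\frac{h(K)}{1+f(K)}\,\frac{e^{-a}}{\sinh a}=(1-o(1))(\coth a-1).$$
The function $a+(\varphi-1)(\coth a-1)$ is minimal at $a=a_\circ$, and so is everywhere at least $a_\circ$. As $K>a_\circ$, Lemma 1 yields
$$\inf_aC^a\ge a_\circ-\pi/2-o(1).$$

Now pay a single dividend $y_0=K-\frac12$ at $\tau_K$, with minimal injections. Lemma 4 gives
$$C^*\le K+\frac\pi2-y_0h(K)+2+\varphi y_0\,d(y_0,K)\longrightarrow\frac52+\frac\pi2.$$
Since $\frac52+\pi<6$, any sufficiently large $m$ works. ∎

### 4.2 A strong drift that is switched on

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. If $x=0$ and $a_\circ\le12$, then some $X\in\mathcal D_0$ has $V^*-V^a\ge c\,a_\circ$ for all $a>0$.*

*Proof.* Take $\mu$ smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $m$ on $[2,\infty)$. Since $X\ge B$, we have $\mathbb EI_{\mathbf e}\le1$ and $h(y)\ge e^{-y}$ for $y\ge0$.

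For $y,a\in(0,\frac14]$,
$$u(y,y+a)=e^{-a},\qquad d(y,y+a)\ge\frac{\sinh(1-y-a)}{\sinh(1-y)}\ge e^{-3a}.$$
Thus $\int n^a\ge c_1/a$ for an absolute constant $c_1>0$. Put $c_2=\min(c_1/3,1/48)$. If $a\le c_2a_\circ$, then $C^a\ge c_1a_\circ^2/a\ge3a_\circ$. On the other hand, $C^*\le C^{a_\circ}\le2a_\circ$ by (3.2). This settles the small barriers.

For $a>c_2a_\circ$, let $\tau'$ be the first return to $2$ after $\tau_3$. Modify $\pi_a$ by paying out the whole surplus at $\tau_3$ and keeping it in $[0,\eta]$ until $\tau'$. At $\tau'$, restore it to $U^a_{\tau'}\le2+I_{\tau_3}$ and resume $\pi_a$.

On $[\tau_3,\tau']$ the drift is $m$, and $\tau'$ is finite with conditional probability $e^{-2m}$. By (3.3), the expected discounted extra injections tend to zero as $m\to\infty$, uniformly in $a$. By (2.2), the modification lowers $\mathbb EU_{\mathbf e}$ by at least
$$e^{-3}\min(a,3)-\eta-o(1)\ge e^{-3}c_2a_\circ-\eta-o(1).$$
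Choose $\eta$ small and then $m$ large. ∎

**Remark 2.** In this example, fix $a\le1$. By (2.1) and (3.2), $V^a\to\infty$ as $m\to\infty$, although the coefficients on $[0,a]$ do not change. The right-hand side of [Zhu22, (3.6)] depends only on those coefficients. That formula gives the NPV in the feedback model, and in general it differs from the NPV of the strategy as constructed in [Zhu22].

### 4.3 Drifts with hidden one-way points

We follow a nearly optimal profile $v$ from (3.5) and insert points that the diffusion almost never recrosses. A controller who knows of these points can pay out almost everything. Their positions are random, and we show that the path gives too little evidence of them for a drift-free strategy to act on.

**Proposition 3.** *For each $\varphi$, let $\pi$ be a drift-free strategy and put $\mathcal R=\sup_{\mathcal D_0}(V^*-V^\pi)$. Then $\liminf_{\varphi\to\infty}\mathcal R/\Lambda\ge\kappa$.*

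*Proof.* Since $\kappa<1$, we may assume $\mathcal R\le\Lambda$. By (3.6), $C^\pi\le\mathcal R+C^*=O(\Lambda)$ uniformly on $\mathcal D_0$.

We shall use bounded, piecewise continuous drifts. When such a drift is mollified, Girsanov's theorem shows that the laws of the path up to $\mathbf e$ converge in total variation. By (2.1), the cost is the mean of a non-negative functional, so it is lower semicontinuous in this limit. Hence $C^\pi=O(\Lambda)$ holds for these drifts too. The bound $C^\pi-C^{\pi'}\le\mathcal R$ also extends to them when $\pi'$ has bounded dividends and minimal injections, because the cost of such a $\pi'$ converges by uniform integrability.

*Step 1: the diffusions.* Fix $v$ as in (3.5), extended by $v(0)$ to the negative axis. Fix $\delta<1/\sup v$ and $n\in\mathbb N$. Constants below may depend on these choices. Put
$$y_i=x+i\delta\Lambda,\qquad\mu_0(x+\Lambda z)=q\Lambda v(z),$$
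and let $\mathbb P^0$ be the law with drift $\mu_0$.

For $0\le i<n$, choose a continuity point $z_i$ of $v$ in $(i\delta,(i+1)\delta)$, and let $E_i=x+\Lambda z_i+[0,1]$. For large $\varphi$, the set $E_i+[-1,3]$ lies in $(y_i,y_{i+1})$, and $\mu_0$ equals a constant $m_i\ge1$ on it.

Given $\xi_i\in E_i$, define a continuous function $H_i$ by $H_i=1$ on $(-\infty,\xi_i]$ and
$$H_i'(\xi_i+r)=2m_i\varphi\,e^{-2m_ir}\min\{1,(2-r)^+\},\qquad r>0.$$
Direct calculation gives
$$\frac\varphi2\le H_i(\infty)\le1+\varphi,\qquad0\le\frac{H_i'}{H_i}(\xi_i+r)\le\frac2r,\qquad\frac{\frac12H_i''+m_iH_i'}{H_i}\ge-\frac12\ \text{ a.e.}\tag{4.1}$$
Let $\mathbb P^\xi$ be the law with drift $\mu=\mu_0+\sum_iH_i'/H_i$. The added terms have disjoint supports $[\xi_i,\xi_i+2]$. Let $\bar{\mathbb P}$ be the mixture of the laws $\mathbb P^\xi$ over independent uniform points $\xi_i\in E_i$.

For each $\zeta>0$ and each step function $g$, uniformly in $\xi$,
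$$q\int_0^{\tau_{x+\Lambda\zeta}}g\Big(\frac{X_t-x}{\Lambda}\Big)dt\longrightarrow\int_0^\zeta\frac gv\qquad\text{in }\mathbb P^\xi\text{-probability}.\tag{4.2}$$
To see this, remove intervals of bounded length around the sets $E_i$ and around the points corresponding to jumps of $v$ and $g$. The drift is everywhere at least $c\Lambda$ for some $c>0$. So each removed interval is crossed in mean time $O(1/\Lambda)$, and the probability of ever falling one unit below a given level after reaching it is at most $e^{-2c\Lambda}$. With probability tending to one, each of the finitely many remaining intervals is therefore crossed as by a Brownian motion with constant drift. The law of large numbers for its passage time gives (4.2).

*Step 2: a strategy that exploits the one-way points.* Let $\pi'$ raise $D$ to $y_i$ at time $\tau_{y_{i+1}}$, for $0\le i<n$, with minimal injections.

Under $\mathbb P^\xi$, the scale density $s'$ decays at exponential rate at least $2c\Lambda$. By (4.1), $s'(y_{i+1})\le4\varphi^{-2}s'(y_i+1)$. For large $\varphi$, the probability of ever passing from $y_{i+1}$ to $y_i$ is therefore at most
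$$\frac{\int_{y_{i+1}}^\infty s'}{\int_{y_i}^{y_i+1}s'}\le\varphi^{-2}.$$
Hence $\varphi\,\mathbb E^\xi\Delta\le ny_n/\varphi\to0$.

Also $\overline X-D\le x+2\delta\Lambda+(\overline X-y_n)^+$, and the drift above $y_n$ is at most $q\Lambda\sup v$. Lemma 4 and (4.2) give, uniformly in $\xi$,
$$C^{\pi'}/\Lambda\le2\delta+e^{-t_v(n\delta)}\sup v+o(1).\tag{4.3}$$

*Step 3: the points are hard to detect.* Fix $j<n$. Let $\zeta_j$ be the largest multiple of $\delta$ strictly below $b_v(j\delta)$. Put $b=x+\Lambda\zeta_j$ and $\tau=\tau_b$. All densities below are taken on $\mathcal F_\tau$.

Write $\mathcal L^z$ for the semimartingale local time of $X$ at $z$ up to time $\tau$. Girsanov's theorem, the Itô–Tanaka formula for $\log H_i$, and (4.1) give
$$\frac{d\mathbb P^\xi}{d\mathbb P^0}\le e^{\tau/2}\prod_i(1+\varphi)\exp(-\varphi m_i\mathcal L^{\xi_i}),$$
where the product is over the sets $E_i$ below $b$. Averaging over $\xi$ yields
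$$\frac{d\bar{\mathbb P}}{d\mathbb P^0}\le e^{\tau/2}\prod_iA_i,\qquad A_i=(1+\varphi)\int_{E_i}\exp(-\varphi m_i\mathcal L^z)\,dz.$$

Under $\mathbb P^\xi$, the variable $\mathcal L^z$ is exponential with mean
$$2\int_z^b\exp\Big(-2\int_z^w\mu\Big)dw.$$
Let $z\in E_i$ and $r=|z-\xi_i|\in(0,1]$. On $[z,z+r/(2m_i)]$, (4.1) gives $\mu\le m_i+4/r$. So the mean is at least $e^{-5}r/m_i$, and
$$\mathbb E^\xi A_i\le2(1+\varphi)\int_0^1\frac{dr}{1+e^{-5}\varphi r}=O(L).$$
There are at most $n$ factors $A_i$, and $\tau$ is bounded in probability by (4.2). Consequently
$$\bar{\mathbb P}\Big(\frac{d\bar{\mathbb P}}{d\mathbb P^0}>\varphi^\varepsilon\Big)\longrightarrow0\qquad\text{for every }\varepsilon>0.\tag{4.4}$$

*Step 4: comparison with a driftless alternative.* Let $\mathbb Q$ be the law with drift $\mu_01_{(-\infty,y_j]}$, and put $\nu=\mu_01_{(y_j,\infty)}$. Under $\mathbb P^\xi$,
$$\log\frac{d\mathbb P^0}{d\mathbb Q}=\frac12\int_0^\tau\nu^2\,dt+\int_0^\tau\nu\,dB+\int_0^\tau\nu\,(\mu-\mu_0)\,dt,$$
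with all functions evaluated at $X_t$.

By (4.2), the first term is $(\beta+o(1))L$ in probability, where $\beta=\int_{j\delta}^{\zeta_j}v<1$. The second has quadratic variation of order $L$, so it is $o(L)$ in probability. For the third, $\mu-\mu_0\ge0$ and
$$\int_0^\tau(\mu-\mu_0)\,dt=b-x-B_\tau-\int_0^\tau\mu_0\,dt=o(\Lambda)$$
in probability, by (4.2) with $g=v$. So the third term is also $o(L)$. Together with (4.4), this gives some $\beta'<1$ with
$$\bar{\mathbb P}\Big(\frac{d\bar{\mathbb P}}{d\mathbb Q}>\varphi^{\beta'}\Big)\longrightarrow0.\tag{4.5}$$

Fix $t_0>t_v(\zeta_j)/q$. Let $G$ be the event that $\pi$ has $Y_t>y_j+1$ for some $t<\tau\wedge t_0$. Under $\mathbb Q$, the process is a driftless Brownian motion above $y_j$. Hence, given $G$, it afterwards reaches $y_j$ before $\mathbf e$ with probability at least $e^{-qt_0-(b-y_j)}$. When it does, every level in $(y_j,y_j+1)$ is recalled. By Lemma 1,
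$$(\varphi-1)\,e^{-qt_0-(b-y_j)}\,\mathbb Q(G)=O(\Lambda).$$
As $b-y_j=O(\sqrt L)$, we obtain $\mathbb Q(G)\le\varphi^{-1+o(1)}$. Then (4.5) gives $\bar{\mathbb P}(G)\to0$. Also $\bar{\mathbb P}(\tau>t_0)\to0$ by (4.2). Thus, with $\bar{\mathbb P}$-probability tending to one, $Y\le y_j+1$ throughout $[0,\tau)$.

*Step 5: conclusion.* By Step 4 and (4.2), and because the path does not fall back to $y_{j+1}$ from one unit above it with probability tending to one,
$$\liminf\bar{\mathbb P}(Y_{\mathbf e}\le y_j+1,\ X_{\mathbf e}\ge y_{j+1})\ge e^{-t_v((j+1)\delta)}-e^{-t_v(\zeta_j)}.$$
On this event, the interval $[y_j+1,y_{j+1}]$ lies between $Y_{\mathbf e}$ and $X_{\mathbf e}$. These intervals are disjoint for different $j$, so their lengths add to a lower bound for $U_{\mathbf e}$. Average the inequality $\mathcal R\ge C^\pi-C^{\pi'}$ over $\xi$ and use (4.3). We get
$$\liminf\frac{\mathcal R}{\Lambda}\ge\delta\sum_{j<n}\big(e^{-t_v((j+1)\delta)}-e^{-t_v(\zeta_j)}\big)-2\delta-e^{-t_v(n\delta)}\sup v.$$
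Let $\delta\to0$ with $n\delta$ fixed, and then let $n\delta\to\infty$. The right-hand side tends to $J(v)$. Taking the supremum over $v$ completes the proof. ∎
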